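# Balancing Scores under Networked Interference: A Phase Transition in Dimension for Auto-Logistic Treatments

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimators of causal effects under networked interference commonly compress the covariates of a neighborhood into a short vector and adjust for that vector. We determine how long it must be. The exposure is the fraction of treated units among $d$ neighbors, outcomes are bounded but otherwise unrestricted, and treatments follow an auto-logistic model with bounded covariate effects and total peer influence at most $\beta$. We study continuous representations that keep the confounding bias below a small constant, in the worst case over interaction matrices and covariate distributions. There is a sharp threshold at $\beta=1$. For $\beta<1$ and large $d$, exactly three coordinates are needed at the doses that units actually receive, and $\Theta(\log d)$ are needed for the whole dose-response function. For $\beta>1$, the whole function needs $\Theta(\sqrt d)$ coordinates, and the received doses need as many up to a factor $\log^2 d$. For $\beta>1$ we also construct a fixed data distribution on which every representation with $o(\sqrt d/\log^2 d)$ bits has constant bias, however it is trained. Double robustness does not remove this bias when both nuisance models share the representation.

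## 1. Introduction

A person's risk of infection depends on their own vaccination and on the vaccination rate among their contacts. Both are confounded: the age, health and occupation of each contact affect whether that contact is vaccinated, and also whether they transmit the disease. With $d$ contacts, the confounder consists of $d+1$ covariate vectors. The contacts may also imitate one another when they decide.

The usual remedy is compression. Statistical methods assume that a chosen summary of the neighbors' covariates is sufficient (van der Laan, 2014; Ogburn et al., 2024). Neural methods learn the summary with a graph encoder (Ma & Tresp, 2021; Jiang & Sun, 2022). In TNet (Chen et al., 2024), one encoder feeds a generalized propensity head and an outcome head, and targeted learning combines them into an estimator of the whole dose-response function. Its motivation is that the dependence among treatments is hard to specify.

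However, two heads that share an encoder lose the same information, and neither can restore it for the other. Without interference a narrow encoder can suffice, because one number, the propensity score, removes all confounding (Rosenbaum & Rubin, 1983). Under interference, the generalized propensity score is a vector with $2d+2$ entries. This leads to a basic question: how many numbers must a representation keep in order to remove confounding on a network?

We answer it for the auto-logistic model of dependent treatments, in three steps. 1. What is a good representation under interference (Section 4)? 2. How can a short one be constructed (Section 5)? 3. How short can any representation be (Section 6)? For a small fixed bias tolerance and large $d$, the worst-case dimension of a continuous representation is as follows.

| Total peer influence | Received doses | Whole dose-response function |
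|---|---|---|
| $\beta<1$ | $3$ | $\Theta(\log d)$ |
| $\beta>1$ | $\Omega(\sqrt d/\log^2 d)$ and $O(\sqrt d)$ | $\Theta(\sqrt d)$ |

Our contributions are the following.

- We construct approximate balancing scores for every network satisfying the model. Moments of the exposure suffice when $\beta<1$. A different score, of dimension $O(\sqrt d)$, works for every fixed $\beta$.
- We prove lower bounds against all continuous encoders, including those that know the treatment model. They locate the threshold exactly.
- We show that the transition persists when size is measured in bits and the encoder may be tailored to the data distribution.

The results concern population bias. We do not analyze the error of learning a score from a finite sample.

## 2. Related Works

**Balancing scores** originate with Rosenbaum & Rubin (1983). For multivalued treatments, Imbens (2000) uses a separate scalar score for each dose, while Imai & van Dyk (2004) assume that the whole treatment law has a finite-dimensional parameter. We seek one score for all doses, as a shared encoder requires, and derive its dimension. The bias caused by a representation is studied without interference by Melnychuk et al. (2024), and representations that avoid it by Clivio et al. (2026).

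**Causal inference under networked interference** uses the dose-specific joint propensity score of Forastiere et al. (2021). Leung & Loupos (2022) question low-dimensional controls and replace them by graph neural networks. Treatment models of the auto-logistic type (Besag, 1974) appear in Liu et al. (2025) and in Cattaneo et al. (2025), who study inference on direct effects under Ising assignment. To our knowledge, the dimension needed for balance has not been determined in these models.

**Set representations** must have dimension at least $d$ to represent all continuous functions of $d$ real inputs (Corso et al., 2020; Wagstaff et al., 2022). We borrow the Borsuk–Ulam method from these works and from DeVore et al. (1989). Our upper bounds show that removing confounding is a much smaller task.

**Moment matching** controls the total variation distance between sums of independent indicators (Roos, 2000; Daskalakis & Papadimitriou, 2015). This is the closest precedent for Theorem 5.2, which allows dependence and controls the relative error at every dose. Its proof uses the interpolation method of Barvinok (2016), a zero-free region of the kind found by Barvinok & Barvinok (2021), and Fourier inversion as in Jain et al. (2022). Theorem 5.1 is a local limit argument in the tradition of Dobrushin & Tirozzi (1977). We prove the versions we need.

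## 3. Notations, Assumptions, Estimands

Let $V$ be a finite population containing a unit $0$ and its neighbors $\mathcal N=\{1,\dots,d\}$. Unit $v$ has treatment $T_v\in\{0,1\}$, and we put $\sigma_v=2T_v-1$. Let $S=\sum_{j\in\mathcal N}T_j$. The exposure is $Z=S/d$, so we record the *dose* of unit $0$ as $A=(T_0,S)$. The covariates are $X=(X_v)_{v\in V}\in[-H,H]^V$, where $H>0$ is fixed.

**Assumption 3.1 (Consistency and Neighborhood Interference).** Unit $0$ has potential outcomes $Y(a)\in[0,1]$, and $Y=Y(A)$.

**Assumption 3.2 (Network Unconfoundedness).** For every $a$, $Y(a)$ is independent of $A$ given $X$.

**Assumption 3.3 (Auto-Logistic Treatments).** There is a symmetric matrix $J$ with zero diagonal such that
$$
P(\sigma\mid X=x)\propto\exp\Big(\sum_v x_v\sigma_v+\sum_{\{v,w\}}J_{vw}\sigma_v\sigma_w\Big),\qquad \max_v\sum_w|J_{vw}|\le\beta .
$$

Thus $\beta$ bounds the total influence of all peers on one unit, and $J=0$ gives conditionally independent treatments. The support and the signs of $J$ are arbitrary.

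One may view $X$ as a vector of indices computed continuously from richer covariates. Our upper bounds then hold by composition, with unconfoundedness given the richer covariates. Our lower bounds hold whenever the index map has a continuous right inverse.

The generalized propensity score is $g_x(a)=P(A=a\mid X=x)>0$. The **goal** is the dose-response function $\psi(a)=\mathbb E[Y(a)]$, whose contrasts are the main, spillover and total effects. Constants $c,C>0$ depend only on $(H,\beta)$ and may change between occurrences.

## 4. What Are Good Representations under Interference?

A *representation* is a function $\Phi$ of the covariates. Adjusting for $\Phi=\Phi(X)$ leaves the error
$$
\operatorname{bias}(a,\phi)=\mathbb E[Y\mid A=a,\Phi=\phi]-\mathbb E[Y(a)\mid\Phi=\phi].
$$
With an outcome head $\mu$ and a propensity head $\gamma$ built on $\Phi$, the population value of the doubly robust estimator is
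$$
\mathbb E\Big[\mu(a,\Phi)+\frac{\mathbf 1\{A=a\}}{\gamma(a\mid\Phi)}\big(Y-\mu(a,\Phi)\big)\Big].
$$
If either head is correct given $\Phi$, this equals $\psi(a)+\mathbb E\operatorname{bias}(a,\Phi)$. Hence the error survives even when both heads are fitted perfectly.

**Definition 4.1 (Bias and Width).** For fixed $(V,J)$, let
$$
B_{\rm all}(\Phi)=\sup\max_a\big|\mathbb E\operatorname{bias}(a,\Phi)\big|,\qquad B_{\rm obs}(\Phi)=\sup\mathbb E\big|\operatorname{bias}(A,\Phi)\big|,
$$
where the suprema run over all laws of covariates and outcomes satisfying Assumptions 3.1–3.3. The width $w_{\rm all}(d,\beta,\varepsilon)$ is the least $k$ such that every admissible $(V,J)$ has a continuous $\Phi:[-H,H]^V\to\mathbb R^k$ with $B_{\rm all}(\Phi)\le\varepsilon$. The width $w_{\rm obs}$ is defined in the same way from $B_{\rm obs}$.

The first criterion covers the whole dose-response function. The second counts a dose only as often as it is received. Like the propensity score, a good representation must work for every covariate and outcome distribution. Continuity prevents it from storing a vector in the digits of one number.

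Both criteria reduce to balance. Taking suprema over pairs with $\Phi(x)=\Phi(\tilde x)$, define
$$
\Delta_{\rm all}=\sup\max_a\Big|\log\frac{g_x(a)}{g_{\tilde x}(a)}\Big|,\qquad \Delta_{\rm obs}=\sup \operatorname{TV}(g_x,g_{\tilde x}).
$$

**Lemma 4.2 (Bias and Balance).** Every measurable $\Phi$ satisfies
$$
\tfrac12\tanh(\Delta_{\rm all}/2)\le B_{\rm all}\le e^{\Delta_{\rm all}}-1,\qquad \tfrac12\Delta_{\rm obs}\le B_{\rm obs}\le\Delta_{\rm obs}\le e^{\Delta_{\rm all}}-1 .
$$

Our main result follows from this lemma and Theorems 5.1–5.3, 6.1 and 6.3.

**Theorem 4.3 (Phase Transition).** Under Assumptions 3.1–3.3, fix $H$ and $\beta$.

1. Let $\beta<1$. There is $\varepsilon_0(H)>0$ such that, for each $\varepsilon\in(0,\varepsilon_0)$ and all large $d$, $w_{\rm obs}=3$. For all large $d$ and all $\varepsilon\in(0,1/4]$,
$$c\min\{d,\log(d/\varepsilon)\}\le w_{\rm all}\le C\min\{d,\log(d/\varepsilon)\}.$$
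2. Let $\beta>1$. For each $\varepsilon\in(0,1/2)$ there is $c_\varepsilon>0$ such that, for all large $d$,
$$\Big\lfloor\frac{\sqrt d}{\log^2d}\Big\rfloor\le w_{\rm obs}\le C\sqrt{d/\varepsilon},\qquad c_\varepsilon\sqrt d\le w_{\rm all}\le C\sqrt{d/\varepsilon}.$$

## 5. How to Design Balancing Scores under Interference?

For **received doses under weak influence**, the unit's own propensity and two moments of its exposure are enough.

**Theorem 5.1.** Let $\beta<1$ and let $d$ be large. The score
$$\Phi(x)=\big(P(T_0=1\mid x),\ \mathbb E[S\mid x],\ \operatorname{Var}(S\mid x)\big)$$
has $\Delta_{\rm obs}\le C\sqrt{\log d/d}$. The same bound holds for a rounded version that takes at most $d^5$ values.

For **all doses under weak influence**, a normal approximation is insufficient, since exponentially small probabilities must be matched in relative error. Logarithmically many moments achieve this.

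**Theorem 5.2.** Let $\beta<1$, let $d$ be large, and let $\varepsilon\in(0,1/4]$. For some $k\le\min\{d,C\log(d/\varepsilon)\}$, the score consisting of
$$P(T_0=1\mid x)\quad\text{and}\quad \mathbb E[Z^r\mid T_0=t,x],\qquad t\in\{0,1\},\ 1\le r\le k,$$
has $\Delta_{\rm all}\le\varepsilon/2$.

When $J=0$, put $e_j=P(T_j=1\mid x_j)$. The first $k$ cumulants of $S$ are linear combinations of the power sums $\sum_{j\in\mathcal N}e_j^r$ with $r\le k$. One sum-aggregation layer with messages $(e_j,\dots,e_j^k)$, together with $e_0$, therefore attains the optimal order.

For **influence of any fixed strength**, the exposure can have many modes. It still obeys a one-sided curvature bound: for a suitable $C_0$, the sequence
$$F_t(s)=\log\frac{g_x(t,s)}{\binom ds}+\frac{C_0s^2}{2d}$$
is convex with bounded slopes. Interpolate it linearly and form its Moreau envelope
$$\mathcal E_t(y)=\min_{0\le s\le d}\Big\{F_t(s)+\frac{(s-y)^2}{2d}\Big\}.$$

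**Theorem 5.3.** For every $\beta\ge0$, $d\ge1$ and $\varepsilon\in(0,1]$, the values of $\mathcal E_0$ and $\mathcal E_1$ on a fixed grid of at most $C\sqrt{d/\varepsilon}$ points form a continuous score with $\Delta_{\rm all}\le\varepsilon/8$.

## 6. Analysis of Arbitrary Representations

Every example below has $V=\{0\}\cup\mathcal N$, nonnegative interactions, and $T_0$ independent of $Z$ given $X$. Adjustment for first-order neighbors is therefore valid, and the propensity factorization used in TNet is correct. The bias comes from compression alone.

**Theorem 6.1.** Let $J=0$ and let $\Phi$ be continuous with values in $\mathbb R^k$.

1. If $k\le2$ and $d$ is large, then $\Delta_{\rm obs}\ge c$.
2. If $k<d$, then $\Delta_{\rm all}\ge d\,c^{k+1}$.

Here $c$ depends only on $H$.

Above the threshold, groups of neighbors can act as units. By coupling such groups along a chain, we make the exposure simulate a categorical treatment with nearly $\sqrt d$ levels and freely chosen probabilities.

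**Lemma 6.2 (Simulation).** Let $\beta>1$ and $K=\lfloor\sqrt d/\log^2d\rfloor$. For large $d$ there are an admissible $J$, an affine map $y\mapsto x(y)$ from $[-10\log d,10\log d]^{K+1}$ into $[-H,H]^V$, and a function $R=R(S)\in\{0,\dots,K\}$ with the following property. Given $X=x(y)$, the law of $R$ is within total variation distance $o(1)$ of
$$\pi_y(r)=e^{y_r}\Big/\sum_{r'=0}^Ke^{y_{r'}},$$
uniformly in $y$.

**Theorem 6.3.** Let $\beta>1$.

1. For every $D>0$ there is $c_D>0$ such that, for all large $d$, some admissible $J$ forces $\Delta_{\rm all}\ge D$ for every continuous $\Phi$ of dimension less than $c_D\sqrt d$.
2. For the $J$ of Lemma 6.2, every continuous $\Phi$ of dimension less than $K$ has $\Delta_{\rm obs}\ge1-o(1)$.

In these two theorems the unfavorable covariate distribution depends on $\Phi$. One might hope that an encoder trained on the actual distribution does much better. For encoders of bounded precision, it does not.

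**Theorem 6.4.** Let $\beta>1$, with $K$ as above. For every large $d$ there is one distribution satisfying Assumptions 3.1–3.3 such that every function $\Phi(X)$ with at most $2^\ell$ values has
$$\mathbb E\operatorname{bias}(A,\Phi)\ge\tfrac14-C\sqrt{\ell/K}-o(1).$$
The $o(1)$ term does not depend on $\Phi$.

By comparison, Theorem 5.1 gives vanishing bias with $5\log_2d$ bits when $\beta<1$.

## 7. Conclusion

For auto-logistic treatments, the strength of peer influence decides how much of a neighborhood an estimator must remember. Below $\beta=1$, short summaries are justified on every network, with no model for the outcome. Above it, some networks require about $\sqrt d$ coordinates, and no network requires more than order $\sqrt d$.

The critical case $\beta=1$ and the factor $\log^2d$ for received doses remain open. The lower bounds are worst-case statements, so a particular network or a restricted outcome model may allow a shorter representation.

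## Impact Statement

This work is theoretical. It identifies a source of bias in network studies that more data and doubly robust corrections cannot remove while the size of the representation stays fixed.

## A. Additional Notations

In Appendices C–E, probabilities are conditional on $X=x$, and a tilde refers to a second covariate vector $\tilde x$. Put
$$q_t(s)=P(S=s\mid T_0=t),\qquad G_t(u)=\sum_sq_t(s)u^s,\qquad G(u)=\mathbb E[u^S].$$
*Tilting by $u>0$* means reweighting the law by $u^S$. It adds $\frac12\log u$ to $x_j$ for every $j\in\mathcal N$. Let $L_0=2(H+\beta)$. Before tilting, the odds of treatment of any unit, given all other treatments, lie in $[e^{-L_0},e^{L_0}]$.

We use the Borsuk–Ulam theorem in this form: a continuous map from the unit sphere of a $K$-dimensional normed space to $\mathbb R^k$, with $k<K$, takes the same value at some pair $\pm\delta$.

## B. Proof of Lemma 4.2

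Let $\bar g(a)=\mathbb E[g_X(a)\mid\Phi]$. By unconfoundedness,
$$\operatorname{bias}(a,\Phi)=\mathbb E\Big[\Big(\frac{g_X(a)}{\bar g(a)}-1\Big)\Big(\mathbb E[Y(a)\mid X]-\tfrac12\Big)\,\Big|\,\Phi\Big].$$
Its absolute value is at most $\frac12\mathbb E[\,|g_X(a)/\bar g(a)-1|\mid\Phi]$. This gives $B_{\rm all}\le e^{\Delta_{\rm all}}-1$. Multiplying by $\bar g(a)$ and summing over $a$ gives
$$\mathbb E|\operatorname{bias}(A,\Phi)|\le\mathbb E\operatorname{TV}(g_X,\bar g)\le\Delta_{\rm obs}.$$
The inequality $\Delta_{\rm obs}\le e^{\Delta_{\rm all}}-1$ is immediate.

Conversely, suppose $\Phi(x)=\Phi(\tilde x)$ with $x\ne\tilde x$. Let $X$ be uniform on $\{x,\tilde x\}$, and let $Y(a)=\mathbf 1\{X=x\}$ for every $a$. Then
$$\operatorname{bias}(a,\Phi)=\frac{g_x(a)-g_{\tilde x}(a)}{2\,(g_x(a)+g_{\tilde x}(a))}.$$
Both lower bounds follow. ∎

## C. Proof of Theorem 5.3

**Lemma C.1.** Fix $t$ and let $p_s=q_t(s)/\binom ds$. For every $\beta$,
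$$|\log(p_s/p_{s-1})|\le L_0\quad(1\le s\le d),\qquad \log\frac{p_{s+1}p_{s-1}}{p_s^2}\ge-\frac{C_0}d\quad(1\le s<d).$$

*Proof.* Let $\nu$ be the law of the treatments given $T_0=t$, restricted to $\{S=s-1\}$ and divided by $\binom d{s-1}$. Such a configuration has $n=d-s+1$ untreated neighbors. Let $o_j$ be their conditional odds of treatment, with average $\bar o$.

Treating $j$ multiplies the probability of the configuration by $o_j$. Treating both $j$ and $l$ multiplies it by $o_jo_le^{4J_{jl}}$. Adding uniformly chosen elements to a uniformly chosen set gives a uniformly chosen set, so
$$p_{s-1}=\int d\nu,\qquad p_s=\int\bar o\,d\nu,\qquad p_{s+1}=\int\frac{\sum_{j\ne l}o_jo_le^{4J_{jl}}}{n(n-1)}\,d\nu .$$
The first two identities prove the first claim.

Since $e^{4J_{jl}}\ge1-4|J_{jl}|$, the last integrand is at least
$$\bar o^2-e^{2L_0}(1+4\beta)/n\ge(1-C/n)\,\bar o^2.$$
If $s\le d/2$ and $d$ is large, Cauchy–Schwarz gives $p_{s+1}p_{s-1}\ge(1-C/d)p_s^2$. For $s>d/2$, exchange the roles of treated and untreated. For bounded $d$, the second claim follows from the first. ∎

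By the lemma, $F_t$ is convex and its slopes lie in $[-L_1,L_1]$, where $L_1=L_0+C_0$. Cover $I=[-L_1d,(1+L_1)d]$ by a grid of spacing $\sqrt{\varepsilon d}$. It has at most $C\sqrt{d/\varepsilon}$ points, and the values of $\mathcal E_t$ there are continuous in $x$.

The envelope $\mathcal E_t$ is convex with a $(1/d)$-Lipschitz derivative. It therefore lies below its piecewise linear interpolant on the grid, by at most $\varepsilon/8$. If $x$ and $\tilde x$ have the same score, then $|\mathcal E_t-\tilde{\mathcal E}_t|\le\varepsilon/8$ on $I$.

Fix $s$, choose a subgradient $\lambda\in[-L_1,L_1]$ of $F_t$ at $s$, and put $y=s+d\lambda\in I$. The minimum defining $\mathcal E_t(y)$ is attained at $s$. Hence
$$F_t(s)+\frac{(s-y)^2}{2d}=\mathcal E_t(y)\le\tilde{\mathcal E}_t(y)+\frac\varepsilon8\le\tilde F_t(s)+\frac{(s-y)^2}{2d}+\frac\varepsilon8 .$$
By symmetry $|F_t(s)-\tilde F_t(s)|\le\varepsilon/8$, which is the claim. ∎

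## D. Generating Functions under Weak Influence

Throughout this appendix, $\beta<1$.

**Lemma D.1.** There is $\rho\in(0,1)$, depending only on $(H,\beta)$, such that $G$, $G_0$ and $G_1$ have no zeros in
$$\Omega=\{|u|<\rho\}\cup\{|u|>1/\rho\}\cup\{|\arg u|<\rho\}.$$
On $\Omega$, the functions $m=uG'/G$ and $m_t=uG_t'/G_t$ are bounded in modulus by $3d/2$. Moreover, $G_t(e^{i\theta})/G(e^{i\theta})=1+O(|\theta|)$ for $|\theta|\le c$.

*Proof.* Choose $\eta\in(0,1)$ with $\beta\eta<\arctan\eta$. Write $u=e^{2z}$. For $U\subseteq V$, call $h\in\mathbb R^U$ *allowed* if $|h_v|\le H+\sum_{w\notin U}|J_{vw}|$ for all $v\in U$. Define
$$\mathcal Z_U(h)=\sum_{\sigma\in\{\pm1\}^U}\exp\Big(\sum_{v\in U}(h_v+z\mathbf 1_{v\in\mathcal N})\sigma_v+\sum_{\{v,w\}\subseteq U}J_{vw}\sigma_v\sigma_w\Big).$$
We show by induction on $|U|$ that, for allowed $h$, we have $\mathcal Z_U(h)\ne0$, and that $\langle\sigma_v\rangle=\partial_{h_v}\mathcal Z_U/\mathcal Z_U$ satisfies $|\langle\sigma_v\rangle|\le2$ and $|\operatorname{Im}\langle\sigma_v\rangle|\le\eta$. The empty set is trivial.

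Fix $v\in U$ and split the sum according to $\sigma_v$. The vectors $h+\lambda J_{v\cdot}$ with $|\lambda|\le1$ are allowed for $U\setminus\{v\}$. The two parts of the sum are thus nonzero, and their ratio is $e^{2y}$, where
$$y=z\mathbf 1_{v\in\mathcal N}+h_v+\frac12\int_{-1}^1\sum_{w\in U\setminus\{v\}}J_{vw}\langle\sigma_w\rangle_{h+\lambda J_{v\cdot}}\,d\lambda .$$
The last two terms together have modulus at most $H+2\beta$ and imaginary part at most $\beta\eta$ in absolute value. For small $\rho$ there are two cases.

- If $v\notin\mathcal N$ or $|\arg u|<\rho$, then $|\operatorname{Im}y|\le\arctan\eta<\pi/4$. Hence $|\tanh y|\le1$ and $|\operatorname{Im}\tanh y|\le\tan|\operatorname{Im}y|\le\eta$.
- Otherwise $|\operatorname{Re}y|\ge\frac12\log(1/\rho)-H-2\beta$, so $\tanh y$ is within $\eta$ of $\pm1$.

In both cases $1+e^{2y}\neq0$ and $\langle\sigma_v\rangle=\tanh y$. This completes the induction.

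Take $U=V$ for $G$, and $U=V\setminus\{0\}$ for $G_t$. The corresponding logarithmic derivative $m$ or $m_t$ equals $\frac12\sum_{j\in\mathcal N}(1+\langle\sigma_j\rangle)$, which gives the bound $3d/2$. At $u=0$ the polynomials are positive.

Finally, the formula for $y$ with $U=V$ and $v=0$ shows that $\log(G_1/G_0)$ is analytic and bounded by $C$ near $u=1$. It vanishes at $u=1$, so it is $O(|\theta|)$ at $e^{i\theta}$. The last claim follows because $G$ is a convex combination of $G_0$ and $G_1$. ∎

Under the tilt $u>0$, the mean of $S$ is $m(u)$ and its variance is $um'(u)$. Cauchy's estimate on $[0,1]$, applied to $m(u)$ and to $m(1/u)$, gives
$$\operatorname{Var}_uS\le Cd\min\{u,1/u\}\le C\min\{\mathbb E_uS,\ d-\mathbb E_uS\}.\tag{1}$$
The second inequality uses the bounds on the conditional odds. The same holds given $T_0=t$.

**Lemma D.2.** For $u\in[\rho/2,2/\rho]$ and $|\theta|\le\pi$, we have $|G_t(ue^{i\theta})|\le2e^{-cd\theta^2}G_t(u)$.

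*Proof.* Given $T_0=t$, the tilted law is auto-logistic with a linear term $h$ satisfying $\|h\|_\infty\le C$. We use the Hubbard–Stratonovich representation. On $V\setminus\{0\}$ put $Q=J+\beta I$, so that $0\preceq Q\preceq2\beta I$. Let $\xi=Q^{1/2}\sigma+\gamma$, where $\gamma$ is an independent standard Gaussian vector. The quadratic terms in $\sigma$ cancel in the joint density. Given $\xi$, the $\sigma_j$ are therefore independent, with linear term $h+Q\sigma+Q^{1/2}\gamma$.

We have $\|Q\sigma\|_\infty\le2\beta$. By a chi-squared tail bound, $\sum_{j\in\mathcal N}(Q^{1/2}\gamma)_j^2\le8\beta d$ except with probability $e^{-cd}$. On this event, at least $d/2$ neighbors have conditional treatment probabilities in $[c,1-c]$. The conditional characteristic function of $S$ then has modulus at most $e^{-cd\theta^2}$. Averaging over $\xi$ proves the lemma. ∎

**Lemma D.3.** For every $t$ and $s$ there is $u>0$ with $q_t(s)u^s\ge cd^{-1/2}G_t(u)$.

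*Proof.* Put $v=\min\{s,d-s\}$, and let $v_0$ be a large constant. If $s<v_0$, take $u=1/d$. Lemma C.1 gives $G_t(u)\le p_0(1+e^{L_0}/d)^d\le Cp_0$ and $q_t(s)u^s\ge cp_0$. The case $d-s<v_0$ is symmetric.

Now let $v\ge v_0$. Choose $u$ so that the tilted conditional law $P_u$ has mean $s$. By (1), its variance is at most $Cv$. Let $s^*$ be a mode, with mass $\pi^*$. Chebyshev's inequality gives $\pi^*\ge c/\sqrt v$, and then $|s^*-s|\le Cv^{3/4}\le v/4$.

By Lemma C.1, the second differences of $\log P_u(S=\cdot)$ are at least $-C/v$ on $[s-v/2,s+v/2]$. Since $s^*$ is a mode,
$$P_u(S=s^*+j)\ge\pi^*e^{-Cj^2/v}\qquad(|j|\le v/4).\tag{2}$$
The values within $\sqrt v$ of $s^*$, on the side away from $s$, thus carry mass at least $c$. The variance bound now gives $|s^*-s|\le C\sqrt v$. Applying (2) again yields $P_u(S=s)\ge c/\sqrt v$. ∎

## E. Proofs of Theorems 5.1 and 5.2

**Proof of Theorem 5.1.** Round the first coordinate down to a multiple of $1/d$, and the other two down to integers. This leaves at most $d^5$ values. It suffices to treat $x,\tilde x$ with the same rounded score.

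By Lemma D.1 and Cauchy's estimate, $\log G(e^{i\theta})$ has third derivative $O(d)$ near $\theta=0$. The two means differ by at most $1$, and so do the two variances. With the last claim of Lemma D.1, this gives
$$G_t(e^{i\theta})/\tilde G_t(e^{i\theta})=1+O(|\theta|+d|\theta|^3)\qquad(|\theta|\le d^{-1/3}).$$
Combining this with Lemma D.2, which alone suffices for larger $|\theta|$, we obtain
$$|G_t(e^{i\theta})-\tilde G_t(e^{i\theta})|\le C(|\theta|+d|\theta|^3)e^{-cd\theta^2}\qquad(|\theta|\le\pi).$$
Fourier inversion gives $|q_t(s)-\tilde q_t(s)|\le C/d$. Hence $|g_x(t,s)-g_{\tilde x}(t,s)|\le C/d$.

By (1), the variance of $S$ is at most $Cd$ under every tilt, so $P(|S-\mathbb ES|>y)\le2e^{-cy^2/d}$. Both laws therefore put mass $1-O(1/d)$ on a common set of $C\sqrt{d\log d}$ doses. Summing over that set proves the theorem. ∎

**Proof of Theorem 5.2.** Let $x,\tilde x$ have the same score, and fix $t$. The first $k$ conditional cumulants agree, so $f=m_t-\tilde m_t$ has a zero of order at least $k$ at $u=1$. It also vanishes at $0$ and at $\infty$, and $|f|\le3d$ on $\Omega$.

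The domain $\Omega\cup\{\infty\}$ is simply connected in the Riemann sphere. Map it conformally to the unit disc, sending $1$ to $0$. The compact set
$$\Omega_0=\{|u|\le\rho/2\}\cup\{|u|\ge2/\rho\}\cup\{|\arg u|\le\rho/2\}\cup\{\infty\}$$
is sent into a disc of radius $\vartheta<1$, where $\vartheta$ depends only on $\rho$. The Schwarz lemma gives $|f|\le3d\vartheta^k$ on $\Omega_0$. Applying it again at $0$ and at $\infty$ gives
$$|f(u)|\le Cd\vartheta^k\min\{|u|,1/|u|\}\qquad(u\in\Omega_0).$$
Integrate $f(u)/u$ from $1$ along the positive axis and then along a circular arc. Since $G_t(1)=\tilde G_t(1)=1$,
$$|\log(G_t/\tilde G_t)|\le Cd\vartheta^k\quad\text{on }\Omega_0.\tag{3}$$

Suppose the right side is at most $1$. Fix $s$ and take $u$ from Lemma D.3. On the circle of radius $u$, use (3) at points of $\Omega_0$. Any other point has $u\in[\rho/2,2/\rho]$ and $|\theta|>\rho/2$, so Lemma D.2 applies to both polynomials. Cauchy's formula gives
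$$|q_t(s)-\tilde q_t(s)|\,u^s\le C\big(d\vartheta^k+e^{-cd}\big)G_t(u).$$
By Lemma D.3,
$$|\tilde q_t(s)/q_t(s)-1|\le C\sqrt d\,\big(d\vartheta^k+e^{-cd}\big).$$

If $C\sqrt d\,e^{-cd}\le\varepsilon/8$, some $k\le C\log(d/\varepsilon)$ makes the right side at most $\varepsilon/4$. Since the laws of $T_0$ agree, $\Delta_{\rm all}\le\varepsilon/2$. Otherwise $d\le C\log(d/\varepsilon)$. In that case, or if the chosen $k$ exceeds $d$, take $k=d$: the first $d$ moments determine a law on $\{0,\dots,d\}$. ∎

## F. Proof of Theorem 6.1

**Part 1.** Choose $\alpha\in(0,1/10]$ so that every treatment probability in $[\frac12-4\alpha,\frac12+4\alpha]$ is attainable. Let $\delta\in\mathbb R^3$ with $\|\delta\|_\infty=1$. Give unit $0$ the probability $\frac12+\alpha\delta_1$. Split the neighbors as evenly as possible into two groups, with probabilities $\frac12+\alpha\delta_2\pm\alpha(2+\delta_3)$. Then
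$$\mathbb ES=d(\tfrac12+\alpha\delta_2)+O(1),\qquad\operatorname{Var}S=d\big(\tfrac14-\alpha^2\delta_2^2-\alpha^2(2+\delta_3)^2\big)+O(1).$$
By Borsuk–Ulam, some pair $\pm\delta$ has the same representation. If $|\delta_1|=1$, the laws of $T_0$ differ by $2\alpha$. If $|\delta_2|=1$, the means of $S$ differ by order $d$. If $|\delta_3|=1$, the ratio of the variances is bounded away from $1$. In the last two cases, the Berry–Esseen theorem gives total variation distance at least $c$.

**Part 2.** Put $K=k+1$, $n=\lfloor d/K\rfloor$ and $\alpha=(e^{2H}-1)/5$. For $\delta\in\mathbb R^K$ with $\|\delta\|_\infty=1$, form $K$ groups of $n$ neighbors. Give group $r$ the treatment odds
$$\lambda_r(\delta)=1+\alpha(4r+\delta_r)/K,$$
and set all other covariates to zero. Choose $\pm\delta$ with the same representation, and let $P_\pm(y)=\prod_r(y+\lambda_r(\pm\delta))$.

The two generating functions of $S$ have log-ratio at most $\Delta_{\rm all}$ in absolute value on $u\ge0$, because their coefficients do. Subtract the log-ratio at $u=0$ from that at $u=1/y$. This gives $|\log(P_+(y)/P_-(y))|\le2\Delta_{\rm all}/n$ for $y>0$. Hence $|P_+-P_-|\le C^K\Delta_{\rm all}/n$ on $[0,1]$. By Chebyshev's bound on the growth of polynomials, the same holds on $[-e^{2H},1]$ with a larger $C$.

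Choose $r$ with $|\delta_r|=1$ and evaluate at $y=-\lambda_r(\delta)$. There $P_+=0$, whereas
$$|P_-|\ge(\alpha/K)^K(r-1)!\,(K-r)!\ge(\alpha/K)^K\,2^{-K}(K-1)!\ge c^K .$$
Since $n\ge d/(2K)$, we conclude that $\Delta_{\rm all}\ge d\,c^K$. ∎

## G. Proof of Lemma 6.2

**One block.** A *block* consists of $n$ units with all pairwise interactions equal to $\beta_0/n$, where $\beta_0=(1+\beta)/2\in(1,\beta)$. This is the classical Curie–Weiss model (Ellis, 1985). Let $M$ be the average of $\sigma$ over the block, with zero covariates. Then
$$P(M=m)\propto\binom n{n(1+m)/2}e^{n\beta_0m^2/2}.$$
Up to a factor $n+1$, this weight is $e^{n\varphi(m)}$, where $\varphi$ is even and $\varphi'(m)=\beta_0m-\operatorname{artanh}m$. Since $\beta_0>1$, the function $\varphi$ has exactly two maximizers $\pm m_*$, with $0<m_*<1$ and $\varphi''(m_*)<0$. Thus $\varphi(m)\le\varphi(m_*)-c(|m|-m_*)^2$ on $[-1,1]$, and
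$$P\big(\big||M|-m_*\big|\ge y\big)\le Cn^2e^{-cny^2}.\tag{4}$$

**The chain.** Let $n$ be the largest odd integer not exceeding $d/K$, and form $K$ blocks of neighbors. Fewer than $2K$ neighbors remain. They and unit $0$ have no interactions and zero covariates.

Start with independent blocks. Write $M_r=\tau_r(\bar m+\zeta_r)$, where $\tau_r$ is the sign of $M_r$ and $\bar m=\mathbb E|M|$. The signs are uniform and independent of the i.i.d. centered variables $\zeta_r$. By (4), $\bar m\to m_*$ and $\mathbb Ee^{\zeta_r^2/v}\le2$ with $v=C\log d/n$. Our choice of $K$ gives
$$Kv\log^2d=O(1/\log d).\tag{5}$$

Set $M_0=\bar m$, $M_{K+1}=-\bar m$ and $\Lambda=20\log d$. Reweight the law by $e^{W(M)}$, where
$$W(M)=\frac\Lambda{\bar m^2}\sum_{r=0}^KM_rM_{r+1}+\frac1{2\bar m}\sum_{r=1}^K(y_r-y_{r-1})M_r .$$
The result is auto-logistic. Its matrix $J$ does not depend on $y$ and has row sums at most $\beta_0+O(\log d/n)\le\beta$. Its covariate vector $x(y)$ is affine in $y$, with entries $O(\log d/n)$. Both are admissible for large $d$.

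**Reduction to signs.** Put $\tau_0=1$ and $\tau_{K+1}=-1$. Fix the signs, and let $E=W(M)-W(\bar m\tau)$. This is a sum of terms $\zeta_r$ and $\zeta_r\zeta_{r+1}$ with coefficients $O(\log d)$. It has mean zero under the starting law.

The linear part is sub-Gaussian with variance proxy $CKv\log^2d$. The quadratic part is at most $C\log d\sum_r\zeta_r^2$, and $\mathbb Ee^{\lambda\zeta_r^2}\le2^{\lambda v}$ for $0\le\lambda\le1/v$. By Cauchy–Schwarz and (5), $\mathbb Ee^{2E}\le1+o(1)$. By Jensen's inequality, $\mathbb Ee^E\ge1$. Hence $\mathbb E(e^E-1)^2=o(1)$, uniformly in $\tau$ and $y$.

Up to total variation distance $o(1)$, we may therefore assume that the signs have weights $e^{W(\bar m\tau)}$, and that the $\zeta_r$ are independent of them and keep their starting law.

**Walls.** Call $r\in\{0,\dots,K\}$ a *wall* if $\tau_r\ne\tau_{r+1}$. The number of walls is odd. Summation by parts gives
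$$W(\bar m\tau)=\text{const}+\sum_{\text{walls }r}(y_r\tau_r-2\Lambda).$$
A single wall at $r$ has weight $d^{-40}e^{y_r}\ge d^{-50}$. All configurations with at least three walls together have weight at most $\sum_{j\ge3}(d\cdot d^{-30})^j\le2d^{-87}$. With probability $1-o(1)$ there is thus exactly one wall, and given this its position has law $\pi_y$.

**Decoding.** If the only wall is at $r$, then
$$2S-d=n\bar m(2r-K)+n\sum_{j=1}^K\tau_j\zeta_j+O(K).$$
The middle term has variance at most $n^2Kv=o(n^2)$, and $K=o(n)$. Let $R(S)$ be the index $r$ for which $n\bar m(2r-K)$ is closest to $2S-d$. It equals the wall position with probability $1-o(1)$. ∎

## H. Proofs of Theorems 6.3 and 6.4

**Proof of Theorem 6.3, part 1.** Use independent blocks of size $n=\lfloor\sqrt d\rfloor$. Let $F(h)=\log\mathbb Ee^{hnM}$, an even convex function. By (4), for fixed $L$,
$$F'(L/n)/n\to m_*\tanh(Lm_*).$$
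Choose $L\ge\max\{1,4D/m_*\}$ so that this limit exceeds $0.9m_*$.

Reweighting a block by $e^{hnM}$ multiplies probabilities by at most $e^{|h|n}$. By (4), there is therefore a small fixed $h_1\in(0,\min\{1,H/2\}]$ with $F'(h_1)\le1.1m_*n$ for large $n$. With $\alpha=L/n$, for large $n$ we have
$$F'(\alpha)\ge0.9m_*n,\qquad F'(h_1)-F'(\alpha)\le0.2m_*n.\tag{6}$$

Take $K=\lfloor h_1/(10\alpha)\rfloor$ blocks. Then $Kn\le d$ and $K\ge c_D\sqrt d$. For $\delta\in\mathbb R^K$ with $\|\delta\|_\infty=1$, give every unit of block $r$ the covariate $x_r(\delta)=\alpha(10r+2\delta_r)\in[0,H]$. All other units have no interactions and zero covariates.

If $\Phi$ has dimension less than $K$, some pair $\pm\delta$ has the same representation. Up to an additive constant, the log-ratio of the two generating functions at $u=e^{2z}$ is
$$\Gamma(z)=\sum_r\big[F(z+x_r(\delta))-F(z+x_r(-\delta))\big].$$
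Write $\nabla F(y)=F(y+2\alpha)-2F(y)+F(y-2\alpha)\ge0$. The log-ratio is bounded in absolute value by $\Delta_{\rm all}$ for real $z$, so $\nabla\Gamma\le4\Delta_{\rm all}$.

Choose $j$ with $|\delta_j|=1$, and set $z=-x_j(\delta)$. The positive terms of $\nabla\Gamma(z)$ sum to at least
$$\nabla F(0)\ge2\alpha F'(\alpha)\ge1.8m_*L.$$
The negative terms are centered at $y_r=x_r(-\delta)-x_j(\delta)$. The intervals $[y_r-2\alpha,y_r+2\alpha]$ are disjoint and lie in $\{\alpha\le|y|\le h_1\}$. By convexity and (6),
$$\sum_r\nabla F(y_r)\le2\alpha\sum_r\big[F'(y_r+2\alpha)-F'(y_r-2\alpha)\big]\le4\alpha\big[F'(h_1)-F'(\alpha)\big]\le0.8m_*L .$$
Hence $\Delta_{\rm all}\ge m_*L/4\ge D$. ∎

**Proof of Theorem 6.3, part 2.** On the $K$-dimensional space $\{\delta\in\mathbb R^{K+1}:\sum_r\delta_r=0\}$, use the norm $\max\delta-\min\delta$. For unit $\delta$, apply Lemma 6.2 with $y=10(\log d)\,\delta$. By Borsuk–Ulam, some pair $\pm\delta$ has the same representation.

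The law $\pi_y$ puts mass at least $1-(K+1)d^{-10/3}$ on $\{r:\delta_r\ge\max\delta-\frac13\}$. The law $\pi_{-y}$ puts at least the same mass on $\{r:\delta_r\le\min\delta+\frac13\}$. These sets are disjoint and $R$ is a function of $S$. Therefore $\Delta_{\rm obs}\ge1-o(1)$. ∎

**Proof of Theorem 6.4.** Let $U_0,\dots,U_K$ be independent fair bits. Set $y=(\log3)\,U$ and $X=x(y)$, and draw the treatments from the model of Lemma 6.2 given $X$. Define $Y(t,s)=U_{R(s)}$. Assumptions 3.1–3.3 hold. By Lemma 6.2 and the law of large numbers,
$$\mathbb EY=\mathbb E\frac{\sum_r3^{U_r}U_r}{\sum_r3^{U_r}}+o(1)=\frac34+o(1).$$

Let $P_r=\mathbb E[U_r\mid\Phi]$, so that $\mathbb E\operatorname{bias}(A,\Phi)=\mathbb EY-\mathbb EP_R$. Write $I$ for mutual information. Pinsker's inequality and the independence of the bits give
$$2\sum_r\mathbb E(P_r-\tfrac12)^2\le\sum_rI(U_r;\Phi)\le I(U;\Phi)\le\ell\log2 .$$
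Each $P_r$ is a function of $U$, and $\pi_y(r)\le3/(K+1)$. Applying Lemma 6.2 given $U$, and then Cauchy–Schwarz, yields
$$\mathbb EP_R\le\frac12+\frac3{K+1}\sum_r\mathbb E|P_r-\tfrac12|+o(1)\le\frac12+C\sqrt{\ell/K}+o(1).$$
Subtracting from $\mathbb EY$ proves the theorem. ∎
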